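\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title[Jump Truncation without Bias]{Jump Truncation without Bias for Stochastic Evolution Equations in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truncating the increments of a stochastic evolution equation removes jumps, but it also distorts the covariance of the Gaussian noise, by a different amount in each principal direction. We show that this distortion can be undone exactly. Every truncation rule that depends only on inner products and keeps a fixed share of the increments has an explicit correction which is positive semidefinite, preserves the robustness of the rule, and is unbiased for every Gaussian covariance operator, in any dimension. The construction also gives a positive semidefinite bipower covariation in closed form, which appears to be new even in dimension two. The resulting realized covariations need no calibrated threshold and are consistent in trace norm for every It\^o semimartingale driver. Under time regularity of the volatility, a smooth version has jump error $n^{-(2-r)/2}$ for jumps of activity $r$ and satisfies a centered central limit theorem for jumps of finite variation.
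\end{abstract}

\maketitle

\section{Introduction}
We study the separation of jumps from Gaussian noise for equations
\begin{equation}\label{spde}
df_t=\mathcal Af_t\,dt+dX_t,\qquad t\ge0,
\end{equation}
in a real separable Hilbert space $H$. The operator $\mathcal A$ generates a known strongly continuous semigroup $\cS$, the driver $X$ is an It\^o semimartingale, and $f$ is observed at the multiples of $\Delta_n=1/n$. The target is the quadratic covariation $[X^C,X^C]$ of the continuous part of $X$. Building on \cite{BSV22,BSV24}, Schroers \cite{S} estimates it by
\[
\sum_{i=1}^{\lfloor t/\Delta_n\rfloor}(\tilde\Delta_i^nf)^{\otimes2}\,\ind_{g_n(\tilde\Delta_i^nf)\le u_n},
\qquad \tilde\Delta_i^nf:=f_{i\Delta_n}-\cS(\Delta_n)f_{(i-1)\Delta_n},
\]
where $g_n$ is comparable to the norm and $u_n=\Delta_n^\varpi$ with $0<\varpi<1/2$.

Truncation also removes increments that contain no jump. In \cite{S}, as in the scalar theory \cite{Mancini,JP}, this loss is made negligible by placing $u_n$ far above the natural scale $\sqrt{\Delta_n}$. Jumps between the two scales then pass the filter, which limits the rate of convergence. In practice the threshold must also be calibrated against an unknown covariance operator. We ask whether the loss can be compensated instead:
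\begin{quote}
\emph{Can one discard outlying increments and still estimate every Gaussian covariance operator without bias?}
\end{quote}
In finite dimensions one can truncate in Mahalanobis distance and multiply by a universal consistency factor \cite{BCL,PVW}. This route is closed here. The Mahalanobis norm of a Gaussian vector of infinite rank is almost surely infinite, and affine equivariant scatter statistics reduce to the sample covariance when the dimension exceeds the sample size \cite{Tyler}. Rules based on the norm shrink different principal components by different, unknown factors.

We prove that the answer is nevertheless yes. If $k$ independent centered Gaussian vectors with a common covariance are mixed by an orthogonal $k\times k$ matrix, then neither their law nor the sum of their tensor squares changes. Applying the truncation rule to all mixtures of the observed vectors therefore reveals exactly which share of each empirical principal component the rule keeps on average. Dividing by this share removes the bias. A dimension-free lower bound on the share shows that the division does not bring the outliers back (Theorem \ref{T:main}). For $k=2$, one instance is
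\begin{equation}\label{BP}
\Phi_{\rm BP}(x_1,x_2)=\frac{\pi\,|\langle x_1,x_2\rangle|}{\sqrt{(\|x_1\|^2-\|x_2\|^2)^2+4\langle x_1,x_2\rangle^2}}\,\big(x_1^{\otimes2}+x_2^{\otimes2}\big).
\end{equation}
This operator is positive semidefinite, its trace is at most $\pi\|x_1\|\|x_2\|$, and its mean is $2Q$ for independent $\cN(0,Q)$ arguments. For $H=\mathbb R$ it is the bipower kernel $\pi|x_1x_2|$ of \cite{BNS}. The established multivariate bipower covariation \cite{BNS2} is defined by polarization. It depends on a basis and can be indefinite.

Once there is no truncation bias, one can truncate at the scale $\sqrt{\Delta_n}$. This improves on the asymptotic theory of \cite{S}, the strongest we know of for \eqref{spde} with jumps, in three respects.
\begin{itemize}
\item[(i)] Consistency holds in trace norm and needs no assumption on the driver.
\item[(ii)] Jumps of activity $r$ cause an error of order $\Delta_n^{1-r/2}$, instead of $\Delta_n^\rho$ with $\rho<(2-r)\varpi<1-r/2$.
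\item[(iii)] A centered central limit theorem holds for $r\le1$, instead of $r<1$.
\end{itemize}
The last two statements need regularity of the volatility in time, which \cite{S} does not. Such a condition is usual for estimators that compare neighboring increments.

The closest scalar relatives of our estimators are multipower variations \cite{BNS,BGJPS} and nearest neighbor truncation \cite{ADS}. The standard central limit theorem for multipower variations requires $r<1$ and nonvanishing volatility (see \cite[Section 2]{JR}), whereas our volatility may degenerate. Data-driven scalar thresholds are studied in \cite{BFH}, and trimmed covariance operators for functional data in \cite{Gervini}. The positive semidefinite estimator of \cite{BCL} inverts a local covariance matrix and is tied to finite dimensions. The rotation invariance of Gaussian samples is classical and underlies rotation tests \cite{Langsrud}. We have not found it used to correct a robust covariance estimator. The parity argument in our central limit theorem comes from \cite{BGJPS} and \cite[Section 5.3]{JP}. The latter also admits jumps of finite variation, for bounded test functions.

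Section \ref{S:model} fixes the model and Section \ref{S:exact} presents the correction. Section \ref{S:asy} contains the limit theorems and Section \ref{S:app} two applications. Proofs are given in the appendix.

\section{Mild Solutions and Their Drivers}\label{S:model}
We write $x^{\otimes2}=\langle x,\cdot\rangle x$, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\HS}$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms. Uniform convergence on compacts in probability is abbreviated by u.c.p.

A filtered probability space $(\Omega,\cF,(\cF_t),\PP)$ satisfying the usual conditions carries a cylindrical Wiener process $W$ on a separable Hilbert space $U$ and a Poisson random measure $N$ with compensator $\nu(dz,ds)=F(dz)ds$. The driver is
\[
X_t=\int_0^t\alpha_sds+\int_0^t\sigma_sdW_s+\int_0^t\!\!\int\delta\,\ind_{\|\delta\|\le1}\,d(N-\nu)+\int_0^t\!\!\int\delta\,\ind_{\|\delta\|>1}\,dN .
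\]
The processes $\alpha$ and $\sigma$ are progressively measurable with values in $H$ and $L_{\HS}(U,H)$, and $\delta=\delta_s(z)$ is predictable with values in $H$. For the integrals to exist we require that, almost surely,
\begin{equation}\label{int}
\int_0^t\Big(\|\alpha_s\|+\|\sigma_s\|_{\HS}^2+\int(\|\delta_s(z)\|^2\wedge1)\,F(dz)\Big)ds<\infty,\qquad t\ge0.
\end{equation}
With $\Sigma_s=\sigma_s\sigma_s^*$ we have $[X^C,X^C]_t=\int_0^t\Sigma_sds$. The mild solution of \eqref{spde} is $f_t=\cS(t)f_0+\int_0^t\cS(t-s)dX_s$, so that
\[
\tilde\Delta_i^nf=\int_{(i-1)\Delta_n}^{i\Delta_n}\cS(i\Delta_n-s)\,dX_s .
\]
We put $m=\sup_{v\le1}\|\cS(v)\|_{\rm op}$ and, for $s\in((i-1)\Delta_n,i\Delta_n]$,
\[
\Sigma_s^{\cS_n}=\cS(i\Delta_n-s)\Sigma_s\cS(i\Delta_n-s)^*.
\]

\section{Exact Correction of Truncation Rules}\label{S:exact}
\subsection{The Correction}
Fix $k\ge2$. We identify $x=(x_1,\dots,x_k)\in H^k$ with the operator $\mathbb R^k\to H$ whose columns are the $x_i$. Set
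\[
V(x)=xx^*=\sum_{i=1}^kx_i^{\otimes2},\qquad G=x^*x=(\langle x_i,x_l\rangle)_{i,l},\qquad |x|^2=\tr G,
\]
and let $\|x\|_{(1)}\ge\|x\|_{(2)}$ be the two largest of the norms $\|x_i\|$.

A \emph{truncation rule} is a Borel map $w$ from the positive semidefinite $k\times k$ matrices to $[0,1]^k$. With $\Lambda(G)=\operatorname{diag}w(G)$, it defines the truncated sum
\[
V_w(x)=\sum_{i=1}^kw_i(G)\,x_i^{\otimes2}=x\Lambda(G)x^*.
\]
Let $dO$ be the Haar probability measure on the orthogonal $k\times k$ matrices. The average share that the rule keeps is described by the matrix
\begin{equation}\label{D}
D(G)=\int O\,\Lambda(O^\top GO)\,O^\top\,dO .
\end{equation}
We call $w$ \emph{correctable} if $D(G)\ge\kappa I$ for some $\kappa>0$ and all $G$. Its \emph{corrected kernel} is
\begin{equation}\label{Phi}
\Phi(x)=x\,D(G)^{-1/2}\Lambda(G)D(G)^{-1/2}\,x^* .
\end{equation}
Once $G$ is known, computing the correction involves only $k\times k$ matrices.

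\begin{theorem}\label{T:main}
If $\sum_iw_i(G)\ge\theta k$ for some $\theta>0$ and all $G$, then $w$ is correctable with $\kappa=\theta^3/3$. Every correctable rule has the following properties.
\begin{itemize}
\item[(i)] There is a self-adjoint operator $M$, depending on $x$ only through $V(x)$, such that $I\le M\le\kappa^{-1/2}I$ and
\[
\Phi(x)=MV_w(x)M=\sum_{i=1}^kw_i(G)\,(Mx_i)^{\otimes2}.
\]
In particular $\Phi(x)\ge0$ and $\tr\Phi(x)\le\kappa^{-1}\tr V_w(x)$. Moreover, $\Phi(\Theta x)=\Theta\Phi(x)\Theta^*$ for every linear isometry $\Theta$ of $H$.
\item[(ii)] For every trace class covariance operator $Q$ and $Z\sim\cN(0,Q)^{\otimes k}$,
\[
\E[\Phi(Z)\mid V(Z)]=V(Z),\qquad\text{and hence}\qquad\E[\Phi(Z)]=kQ.
\]
\item[(iii)] The correction is unique. Let $\widehat M$ be a bounded Borel function of $V(x)$ whose values are positive operators leaving $\operatorname{span}(x_1,\dots,x_k)$ invariant. Let $H_0\subset H$ be a finite-dimensional subspace, and suppose that $\E[\widehat MV_w(Z)\widehat M]=kQ$ for all $Q$ with range $H_0$. Then $\widehat M=M$ on $\operatorname{span}(x_1,\dots,x_k)$ for Lebesgue almost every $x\in H_0^k$.
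\end{itemize}
\end{theorem}

At least two increments are needed. If a function $\phi$ of a single increment is bounded on bounded sets and $\phi(x)=o(\|x\|^2)$ at infinity, then $\E[\phi(\sqrt cZ)]=o(c)$ as $c\to\infty$, so $\phi$ is biased.

\subsection{Examples}
\begin{example}[Bipower covariation]\label{E:BP}
Let $k=2$ and $z=G_{11}-G_{22}+2\mathrm iG_{12}\in\mathbb C$. Put $w_1=w_2=|\operatorname{Im}z|/|z|$, with the value $2/\pi$ if $z=0$. Conjugating $G$ by a rotation turns $z$ through twice the angle, and conjugating by $\operatorname{diag}(1,-1)$ replaces $z$ by $\bar z$. Hence $D=(2/\pi)I$, and \eqref{Phi} becomes \eqref{BP}, read as $V(x)$ when $z=0$. The fraction in \eqref{BP} is nondecreasing in $|\langle x_1,x_2\rangle|$, so the Cauchy--Schwarz inequality gives $\tr\Phi_{\rm BP}(x)\le\pi\|x_1\|\|x_2\|$.
\end{example}

\begin{example}[Keeping the shorter of two increments]\label{E:min}
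Let $k=2$ and keep the increment of smaller norm, or the first one in case of a tie. If $G$ has distinct eigenvalues, then $D(G)$ has the same eigenvectors as $G$. Its eigenvalue is
\[
\frac1{2\pi}\int_0^{2\pi}\min(\cos^2t,\sin^2t)\,dt=\frac12-\frac1\pi
\]
on the leading eigenvector and $\frac12+\frac1\pi$ on the other. The rule thus keeps about $18\%$ of the first principal component and $82\%$ of the second. By Theorem \ref{T:main}(iii), no scalar factor corrects it when $\dim H\ge2$. For $H=\mathbb R$ the corrected kernel $\Phi_{\min}$ is $\frac{2\pi}{\pi-2}\min(x_1^2,x_2^2)$, as in \cite{ADS}.
\end{example}

\begin{example}[A Mahalanobis-type rule]
Take $k=n$ divisible by four and consider the data-driven rule of \cite[Section 5]{S}, with its preliminary covariance rescaled by $4/3$. Up to a convention for ties, it is a function of $G$. Over the $3n/4$ increments that enter the preliminary covariance, the squared distances used by the rule average to at most $(d+1)\Delta_n$, where $d$ is the selected number of components. The squared cutoff is at least nine times this number. By Markov's inequality the rule keeps at least two thirds of the sample, so Theorem \ref{T:main} applies.
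\end{example}

\begin{example}[A smooth rule]\label{E:smooth}
Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $k\ge2$ and $\eps\in(0,1/4]$ put
\[
w_i(G)=\chi\Big(\frac1\eps\Big(1-\frac{G_{ii}}{\tr G}\Big)\Big),\qquad w_i(0)=1.
\]
An increment is discarded if it carries almost all of $|x|^2$, as in Cochran's test \cite{Cochran}. At most one weight differs from $1$, so we can take $\theta=1/2$ and $\kappa=1/24$. We denote the corrected kernel by $\Phi_\eps$.
\end{example}

\section{Asymptotic Theory}\label{S:asy}
We group the adjusted increments into blocks and apply a corrected kernel to each:
\[
SARCV_t^n(\Phi)=\sum_{j=1}^{\lfloor t/(k\Delta_n)\rfloor}\Phi\big(\tilde\Delta^n_{(j-1)k+1}f,\dots,\tilde\Delta^n_{jk}f\big).
\]
If $X$ is a $Q$-Wiener process, the adjusted increments are i.i.d.\ centered Gaussian for every semigroup. The estimator then has exactly the same mean as the untruncated statistic $SARCV^n_t(V)$, for every $n$.

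\subsection{Identification without a Threshold}
\begin{theorem}\label{T:LLN}
Let $w$ be correctable, with $w(cG)=w(G)$ for all $c>0$. Suppose that
\begin{equation}\label{robust}
\tr\Phi(x)\le K\|x\|_{(1)}\|x\|_{(2)}
\end{equation}
for a constant $K$, and that $\Phi$ is trace norm continuous at $\cN(0,Q)^{\otimes k}$-almost every point, for every $Q$. Then, for every semigroup and every driver satisfying \eqref{int},
\[
SARCV^n_t(\Phi)\overset{u.c.p.}{\longrightarrow}[X^C,X^C]_t\qquad\text{in trace norm.}
\]
This applies to $\Phi_{\rm BP}$, $\Phi_{\min}$ and $\Phi_\eps$.
\end{theorem}

In the setting of \cite{S}, the untruncated sum converges to $[X,X]$ in Hilbert--Schmidt norm \cite[Theorem 3.1]{S}. Subtracting $SARCV^n(\Phi)$ therefore identifies the covariation of the jumps as well.

\subsection{Rates of Convergence and Asymptotic Normality}
\begin{assumption}[$r,\beta$]\label{A}
We have $r\in(0,2)$ and $\beta\in(0,1/2]$, and there is a constant $A$ such that, for all $s,t\ge0$,
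\begin{gather*}
\|\alpha_t\|+\|\sigma_t\|_{\HS}+\int\big(\|\delta_t\|^r\ind_{\|\delta_t\|\le1}+\|\delta_t\|\ind_{\|\delta_t\|>1}\big)dF\le A,\\
\E\|\sigma_t-\sigma_s\|_{\HS}^2\le A|t-s|^{2\beta}.
\end{gather*}
\end{assumption}

\begin{theorem}\label{T:rate}
Under Assumption \ref{A}$(r,\beta)$, for all $n\in\mathbb N$ and $T\ge1$,
\[
\E\sup_{t\le T}\Big\|SARCV_t^n(\Phi_\eps)-\int_0^t\Sigma_s^{\cS_n}ds\Big\|_{\HS}\le KT\Delta_n^{\min(\beta,\,1-r/2)},
\]
where $K$ depends only on $A,m,k,\eps$ and $\chi$. If $\sigma$ is independent of $W$, then $\beta$ can be replaced by $\min(2\beta,1/2)$.
\end{theorem}

The jump term is optimal up to a logarithm. Jacod and Rei\ss\ \cite[Theorem 3.1]{JR} show that no estimator is uniformly faster than $n^{-1/2}\vee(n\log n)^{-(2-r)/2}$ over real L\'evy processes whose triplets $(b,c,F)$ satisfy $|b|+c+\int(|z|^r\wedge1)F(dz)\le A$. The L\'evy measures in their proof also have bounded first moments outside $[-1,1]$, as Assumption \ref{A} requires.

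Let $\mathfrak Q_tB=\int_0^t\Sigma_s(B+B^*)\Sigma_s\,ds$ for $B\in L_{\HS}(H)$. This is the asymptotic covariance of the untruncated statistic in the absence of jumps \cite{BSV24}.

\begin{theorem}\label{T:CLT}
Let Assumption \ref{A}$(1,\beta)$ hold, together with one of the following conditions.
\begin{itemize}
\item[(a)] $\beta>1/4$ and $\sigma$ is independent of $W$.
\item[(b)] $\beta=1/2$ and $\sigma_t=\sigma_0+\int_0^t\tilde\alpha_sds+\int_0^t\tilde\sigma_sdW_s+\tilde Y_t$, where $\tilde\alpha$ and $\tilde\sigma$ are progressively measurable and bounded in Hilbert--Schmidt norm, and $\tilde Y$ is a square-integrable martingale orthogonal to $W$.
\end{itemize}
Then, for every $t$, stably in law in $L_{\HS}(H)$,
\begin{equation}\label{clt}
\sqrt n\Big(SARCV_t^n(\Phi_\eps)-\int_0^t\Sigma_s^{\cS_n}ds\Big)\longrightarrow\cN(0,\mathfrak Q_t+\mathfrak R_t).
\end{equation}
Here $\mathfrak R_t=k^{-1}\int_0^t\mathfrak r(\Sigma_s)ds$, and $\mathfrak r(Q)$ is the covariance of $\Phi_\eps-V$ under $\cN(0,Q)^{\otimes k}$. With a constant $K$ depending only on $k$ and $\chi$,
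\[
\tr\mathfrak R_t\le K\eps^{(k-1)/2}\int_0^t(\tr\Sigma_s)^2ds .
\]
\end{theorem}

The additional variance can be made arbitrarily small. In the range $r<1$ covered by \cite{S}, it can be removed altogether.

\begin{theorem}\label{T:eff}
Let Assumption \ref{A}$(r,1/2)$ hold with $r<1$, let $k\ge6$, and take $\eps=\eps_n=\min(1/4,1/\log n)$. Then \eqref{clt} holds with $\mathfrak R_t=0$.
\end{theorem}

\begin{remark}[The effect of the semigroup]\label{R:semi}
The centering $\int_0^t\Sigma_s^{\cS_n}ds$ is that of the untruncated statistic without jumps, and our correction does not change it. For $v\le1$,
\[
\|\cS(v)\Sigma_s\cS(v)^*-\Sigma_s\|_{\HS}\le(m+1)\|(\cS(v)-I)\Sigma_s\|_{\HS}.
\]
Suppose, as in \cite{S}, that $\sup_s\E\|(\cS(v)-I)\Sigma_s\|_{\HS}=O(v^\gamma)$. Then Theorem \ref{T:rate} holds for the target $[X^C,X^C]_t$ with exponent $\min(\gamma,\beta,1-r/2)$. If this supremum is $o(\sqrt v)$, then Theorems \ref{T:CLT} and \ref{T:eff} hold with the centering $[X^C,X^C]_t$.
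\end{remark}

\section{Applications}\label{S:app}
\subsection{Selecting the Number of Drivers}
The dimension reduction of \cite{S} projects $X$ onto leading eigenvectors of $[X^C,X^C]_T$. Their number is typically chosen to explain a given share of the trace, and Hilbert--Schmidt consistency does not control the trace. By Lidskii's inequality, the ordered eigenvalues of estimator and target satisfy
\[
\sum_i|\hat\lambda_i-\lambda_i|\le\big\|SARCV^n_T(\Phi)-[X^C,X^C]_T\big\|_1.
\]
By Theorem \ref{T:LLN}, the number of factors needed to explain, say, $95\%$ of the variation is therefore estimated consistently, provided that $[X^C,X^C]_T\neq0$ and no partial sum of its eigenvalues equals exactly $95\%$ of the trace. With $\Phi_{\rm BP}$ this requires no tuning parameter.

\subsection{Robust Covariance Operators for Functional Data}
Let $x_1,\dots,x_k$ be a sample of centered curves, and keep the $\lceil k/2\rceil$ curves of smallest norm. By Theorem \ref{T:main}, $\Phi(x)/k$ is a positive semidefinite, orthogonally equivariant and exactly unbiased estimator of the covariance of Gaussian curves. Since $\tr\Phi\le24\tr V_w$, it stays bounded when any $\lfloor k/2\rfloor$ of the curves are replaced arbitrarily. Exact unbiasedness is thus compatible with an explosion breakdown point of one half, in every dimension.

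\appendix
\section{Proofs of the Main Results}
The constant $K$ may change from line to line. Auxiliary lemmas are collected in Appendix \ref{S:aux}.

\subsection{Proof of Theorem \ref{T:main}}
We first prove the lower bound on $D$. For a unit vector $v\in\mathbb R^k$, the vector $u=O^\top v$ is uniform on the sphere, and
\[
\PP[\sqrt k|u_i|\le t]\le t,\qquad t\in[0,1].
\]
Indeed, for $k=2$ the probability is $\frac2\pi\arcsin(t/\sqrt2)$. For $k\ge3$ the density of $u_i$ is at most $\Gamma(k/2)/(\sqrt\pi\,\Gamma((k-1)/2))\le\sqrt{k/(2\pi)}$. Write $w_i=w_i(O^\top GO)$. Since
\[
\sum_iw_i\ind_{\sqrt k|u_i|>t}\ge\theta k-\#\{i:\sqrt k|u_i|\le t\},
\]
we obtain
\[
v^\top D(G)v=\E\sum_iw_iu_i^2\ge\frac1k\int_0^\theta2t\,\E\sum_iw_i\ind_{\sqrt k|u_i|>t}\,dt\ge\int_0^\theta2t(\theta-t)\,dt=\frac{\theta^3}3 .
\]

(i) By invariance of the Haar measure,
\begin{equation}\label{equiv}
D(P^\top GP)=P^\top D(G)P\qquad\text{for every orthogonal }P.
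\end{equation}
Take $P=I-2\Pi$, where $\Pi$ is an eigenprojection of $G$. Then $P^\top GP=G$, so $D=D(G)$ commutes with $\Pi$, and hence with $G$. Let $x=\Upsilon G^{1/2}$ be the polar decomposition and put
\[
M=\Upsilon D^{-1/2}\Upsilon^*+(I-\Upsilon\Upsilon^*).
\]
Since $\kappa I\le D\le I$, we have $I\le M\le\kappa^{-1/2}I$. The commutation gives $Mx=xD^{-1/2}$, and so $\Phi=MV_wM$.

The operator $M$ is determined by the identity $Mx=xD^{-1/2}$ and by $M=I$ on the orthogonal complement of the range of $x$. By \eqref{equiv}, it is therefore unchanged when $x$ is replaced by $xP$. As $V(x)=V(y)$ holds exactly when $y=xP$ for an orthogonal $P$, the operator $M$ depends only on $V(x)$. Finally, an isometry of $H$ leaves $G$ unchanged, which gives the equivariance.

(ii) By \eqref{equiv},
\[
\Phi(xO)=xD^{-1/2}\big[O\Lambda(O^\top GO)O^\top\big]D^{-1/2}x^*.
\]
Integrating gives $\int\Phi(xO)\,dO=xx^*=V(x)$. For each $O$, the vector $ZO$ has the law of $Z$ and $V(ZO)=V(Z)$. Hence, for every bounded measurable real function $g$,
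\[
\E[g(V(Z))\Phi(Z)]=\int\E[g(V(Z))\Phi(ZO)]\,dO=\E[g(V(Z))V(Z)].
\]

(iii) The same argument shows that the conditional mean of $V_w$ given $V$ is $\bar V=xDx^*$. The laws $\cN(0,Q)^{\otimes k}$, with $Q$ of range $H_0$, form an exponential family with statistic $V$ and open natural parameter set. Thus $V$ is complete, and $\widehat M\bar V\widehat M=V=M\bar VM$ almost everywhere. On the range of $x$, the operator $\bar V$ is positive definite, and both $\bar V^{1/2}\widehat M\bar V^{1/2}$ and $\bar V^{1/2}M\bar V^{1/2}$ are positive square roots of $\bar V^{1/2}V\bar V^{1/2}$. They coincide, so $\widehat M=M$ there. \qed

\subsection{Decomposition of the Blocks}
Fix $T>0$ and put $h=k\Delta_n$, $t_j=jh$, $I_j=(t_{j-1},t_j]$ and $J=\lfloor T/h\rfloor$. Sums over $j$ run from $1$ to $J$. Martingale differences refer to the filtration $(\cF_{t_j})_j$.

If $s$ lies in the $l$-th sampling interval of $I_j$, let $\cS_n(s):H\to H^k$ be the operator whose $l$-th component is $\cS(t_{j-1}+l\Delta_n-s)$ and whose other components vanish. From now on $x_j=\int_{I_j}\cS_n\,dX\in H^k$ denotes the $j$-th block of adjusted increments.

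Choose a level $u\in(0,1]$ and $\cF_{t_{j-1}}$-measurable Hilbert--Schmidt operators $\sigma_j^\circ$. With $\alpha_s^u=\alpha_s-\int\delta_s\ind_{u<\|\delta_s\|\le1}dF$, we have $x_j=\xi_j+\eta_j+a_j+\mu_j+b_j$, where
\begin{gather*}
\xi_j=\int_{I_j}\cS_n\sigma_j^\circ\,dW,\qquad\eta_j=\int_{I_j}\cS_n(\sigma-\sigma_j^\circ)\,dW,\qquad a_j=\int_{I_j}\cS_n\alpha^u\,ds,\\
\mu_j=\int_{I_j}\!\int\cS_n\delta\,\ind_{\|\delta\|\le u}\,d(N-\nu),\qquad b_j=\int_{I_j}\!\int\cS_n\delta\,\ind_{\|\delta\|>u}\,dN .
\end{gather*}
Define $\zeta_j$ like $\xi_j$, but with the identity in place of the semigroup. Given $\cF_{t_{j-1}}$, the $k$ components of $\xi_j$ are i.i.d.\ centered Gaussian, and so are those of $\zeta_j$. For $s\in I_j$ set
\[
\omega_n(s)=\|\sigma_s-\sigma_j^\circ\|_{\HS}+\sup_{v\le\Delta_n}\|(\cS(v)-I)\sigma_s\|_{\HS}.
\]

For a progressively measurable Hilbert space-valued process $\psi\in L^2(\PP\otimes ds)$, put $\bar\psi_1=0$ and $\bar\psi_j=h^{-1}\int_{I_{j-1}}\psi_sds$ for $j\ge2$. This averaging is a contraction of $L^2(ds)$ and converges to the identity on continuous paths. Therefore
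\begin{equation}\label{avg}
\sum_j\E\int_{I_j}\|\psi_s-\bar\psi_j\|^2ds\to0 .
\end{equation}

\subsection{Proof of Theorem \ref{T:LLN}}
By stopping, we may assume that the integral in \eqref{int} is bounded by a constant $A$. Take $\sigma_j^\circ=\bar\sigma_j$. By \eqref{avg}, strong continuity and dominated convergence, $\omega_n\to0$ in $L^2(\PP\otimes ds)$. Hence $\sum_j\E|\xi_j+\eta_j-\zeta_j|^2\to0$.

For fixed $u$ we have $\int_0^T\|\alpha^u_s\|ds\le A/u$, so $\sum_j|a_j|^2\to0$ boundedly. Also,
$\sum_j\E|\mu_j|^2\le m^2\,\E\int_0^T\!\int\|\delta\|^2\ind_{\|\delta\|\le u}\,d\nu$.
Thus $\rho_j=x_j-b_j-\zeta_j$ satisfies
\begin{equation}\label{rho}
\lim_{u\downarrow0}\limsup_{n\to\infty}\sum_j\E|\rho_j|^2=0.
\end{equation}

\emph{Step 1: a randomly chosen block.} Let $\tau$ be uniform on $\{1,\dots,J\}$ and independent of $\cF$. Apply $\bar\sigma_j$ and $\sigma_s$, $s\in I_j$, to the same $k$ independent cylindrical Gaussian vectors. By \eqref{avg}, this coupling shows that $\sqrt n\zeta_\tau$ converges in law to the mixture $T^{-1}\int_0^T\E[\cN(0,\Sigma_s)^{\otimes k}]\,ds$ and that $n|\zeta_\tau|^2$ is uniformly integrable.

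Since $\PP[b_\tau\ne0]\le A/(u^2J)$, it follows from \eqref{rho} that $\sqrt n(x_\tau-\zeta_\tau)\to0$ in probability. The kernel $\Phi$ is homogeneous of degree two and almost everywhere continuous under the mixture. With $d_j=\|\Phi(x_j)-\Phi(\zeta_j)\|_1$, the continuous mapping theorem gives $nd_\tau\to0$ in probability. By uniform integrability,
\begin{equation}\label{dj}
\sum_j\E\big[d_j\wedge L|\zeta_j|^2\big]\to0\qquad\text{for every }L>0.
\end{equation}

\emph{Step 2: large jumps.} With probability tending to one, no $I_j$ contains two jumps of norm greater than $u$. On this event each $b_j$ has at most one nonzero component. Hence $\|x_j\|_{(2)}\le|\zeta_j+\rho_j|$ and $\|x_j\|_{(1)}\le|\zeta_j+\rho_j|+|b_j|$. By \eqref{robust}, for $L\ge1$,
\[
d_j\le KL(|\zeta_j|^2+|\rho_j|^2)+L^{-1}|b_j|^2.
\]
Consequently
\[
\sum_jd_j\le\sum_j\big(d_j\wedge KL|\zeta_j|^2\big)+KL\sum_j|\rho_j|^2+\frac{m^2}L\sum_{s\le T}\|X_s-X_{s-}\|^2 .
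\]
The last sum is almost surely finite. Let $n\to\infty$, then $u\downarrow0$, then $L\to\infty$. By \eqref{rho} and \eqref{dj}, $\sum_jd_j\to0$ in probability.

\emph{Step 3: Gaussian blocks.} By Theorem \ref{T:main}(ii), the operators $Y_j=\Phi(\zeta_j)-h\bar\sigma_j\bar\sigma_j^*$ are martingale differences. By Step 1 and \eqref{avg}, the sequence $nY_\tau$ is tight and uniformly integrable in the trace class. Let $P_d$ be finite rank orthogonal projections increasing to $I$, and put $Y_j^d=P_dY_jP_d\,\ind_{n\|Y_j\|_1\le d}$. The maps $B\mapsto P_dBP_d$ converge to the identity uniformly on compact subsets of the trace class, so
\[
\lim_{d\to\infty}\limsup_{n\to\infty}\sum_j\E\|Y_j-Y_j^d\|_1=0.
\]
The same sum bounds $\sum_j\E\|\E[Y_j^d\mid\cF_{t_{j-1}}]\|_1$. For fixed $d$, the compensated partial sums of the $Y_j^d$ form a finite-dimensional martingale with increments of size $O(1/n)$, which tends to zero by Doob's inequality. Hence the partial sums of the $Y_j$ tend to zero uniformly in probability. By \eqref{avg}, the partial sums of $h\bar\sigma_j\bar\sigma_j^*$ converge u.c.p.\ to $\int_0^\cdot\Sigma_sds$ in trace norm. This proves the convergence.

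The three named kernels satisfy \eqref{robust} by Example \ref{E:BP}, Theorem \ref{T:main}(i) and Lemma \ref{L:kernel}, respectively. The kernel $\Phi_\eps$ is continuous. The other two are continuous outside $\{\|x_1\|=\|x_2\|>0\}$. This is a null set, because the norm of a nonzero centered Gaussian vector has no atoms. \qed

\subsection{Proof of Theorem \ref{T:rate}}
From now on take $u=\sqrt{\Delta_n}$ and $\sigma_j^\circ=\sigma_{t_{j-1}}$. Write $\Phi=\Phi_\eps$, $\Psi=\Phi-V$ and $q=\Delta_n^{1-r/2}$, so that $\Delta_n\le q\le1$. Up to and including \eqref{mu}, constants do not depend on $\eps$.

Assumption \ref{A} gives, for $p\ge2$,
\begin{gather*}
\int\|\delta_s\|^p\ind_{\|\delta_s\|\le u}\,dF\le Au^{p-r},\qquad\int\|\delta_s\|\ind_{\|\delta_s\|>u}\,dF\le A(1+u^{1-r}),\\
\lambda_s:=F(\|\delta_s\|>u)\le Au^{-r}.
\end{gather*}
With the Burkholder--Davis--Gundy inequality and the boundedness of $\sigma$, we get
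\begin{equation}\label{mom}
\begin{gathered}
\E|\xi_j|^4\le K\Delta_n^2,\qquad\E|\eta_j|^2\le K\Delta_n^{1+2\beta},\qquad\E|\eta_j|^4\le K\Delta_n^{2+2\beta},\\
|a_j|\le K\sqrt{\Delta_n}(\sqrt{\Delta_n}+q),\qquad\E|\mu_j|^2\le K\Delta_nq,\qquad\E|\mu_j|^4\le K\Delta_n^2q .
\end{gathered}
\end{equation}
Define $R_j$ by
\begin{equation}\label{exp}
\Phi(x_j)=V(\xi_j+\eta_j)+\Psi(\xi_j)+\Psi'(\xi_j)\eta_j+\Phi'(\xi_j)a_j+\Phi'(\xi_j)\mu_j+R_j .
\end{equation}

\emph{Step 1: the remainder.} Let $y_j=x_j-b_j$, and let $\ell_j$ be the number of jumps of norm greater than $u$ in $I_j$. Expand $\Phi(y_j)$ around $\xi_j$, using Lemma \ref{L:kernel}(ii). If $\ell_j=0$, then $x_j=y_j$. If $\ell_j\ge1$, bound $\Phi(x_j)$ and $\Phi(y_j)$ separately by Lemma \ref{L:kernel}(i), using $\|x_j\|_{(2)}\le|y_j|+\|b_j\|_{(2)}$. Writing $b_{j,l}$ for the components of $b_j$, we obtain
\begin{equation}\label{R}
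\begin{split}
\|R_j\|_{\HS}\le K\eps^{-2}\Big(&|\eta_j|^2+|a_j|^2+|\mu_j|^2\\
&+\sum_{i<l}\|b_{j,i}\|\|b_{j,l}\|+\ell_j|\xi_j+\eta_j+\mu_j|^2\Big).
\end{split}
\end{equation}
Given the past at the start of its sampling interval, $\|b_{j,l}\|$ has mean at most $K\Delta_n(1+u^{1-r})$. By successive conditioning,
\begin{equation}\label{bb}
\E\big[\|b_{j,i}\|\|b_{j,l}\|\big]\le K\Delta_n(\sqrt{\Delta_n}+q)^2,\qquad i<l.
\end{equation}

For the last term of \eqref{R}, let $(Z_s)_{s\in I_j}$ be the martingale obtained by stopping the integrals in $\xi_j+\eta_j+\mu_j$ at $s$. Its jumps are bounded by $mu$, and its predictable quadratic variation by $K\Delta_n$. At every jump time $\tau\in I_j$ we therefore have
\[
\E[|Z_{t_j}|^2\mid\cF_\tau]\le2|Z_{\tau-}|^2+K\Delta_n.
\]
Sum over the jumps of norm greater than $u$ and compensate. Since $\E|Z_s|^4\le K\Delta_n^2$, this gives
\begin{equation}\label{count}
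\E\big[\ell_j|Z_{t_j}|^2\big]\le\E\int_{I_j}(2|Z_s|^2+K\Delta_n)\lambda_s\,ds\le K\Delta_n\int_{I_j}\E[\lambda_s^2]^{1/2}ds\le K\Delta_nq .
\end{equation}
Altogether,
\begin{equation}\label{Rsum}
\sum_j\E\|R_j\|_{\HS}\le K\eps^{-2}T(\Delta_n^{2\beta}+q).
\end{equation}

\emph{Step 2: the other terms.} Purely discontinuous martingales are orthogonal to $W$. By Lemma \ref{L:orth}, $\Phi'(\xi_j)\mu_j$ is thus a martingale difference, and by \eqref{mom},
\begin{equation}\label{mu}
\E\|\Phi'(\xi_j)\mu_j\|_{\HS}^2\le K\eps^{-4}\Delta_n^2\sqrt q .
\end{equation}
Now fix $\eps$. The terms $V(\xi_j+\eta_j)-\int_{I_j}\Sigma_s^{\cS_n}ds$ are martingale differences by It\^o's isometry, and the terms $\Psi(\xi_j)$ are by Theorem \ref{T:main}(ii). Their second moments are at most $K\Delta_n^2$. By Doob's inequality, these three martingales contribute at most $K\sqrt{T\Delta_n}$. Moreover,
\[
\E\|\Psi'(\xi_j)\eta_j\|_{\HS}\le K\Delta_n^{1+\beta},\qquad\E\|\Phi'(\xi_j)a_j\|_{\HS}\le K\Delta_n(\sqrt{\Delta_n}+q),
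\]
and the integral over the last incomplete block is at most $K\Delta_n$. This proves the first claim.

\emph{Step 3: independent volatility.} Let $\sigma$ be independent of $W$ and condition on $\sigma$. The terms $\Psi'(\xi_j)\eta_j$ are then independent. We show that they are centered. The pairs $(\xi_{j,l},\eta_{j,l})$, $l\le k$, are independent centered Gaussian vectors, and the $\xi_{j,l}$ have a common law. Fix $l$, and let $(\tilde\xi_i,\tilde\eta_i)_{i\le k}$ be i.i.d.\ copies of the $l$-th pair. By Theorem \ref{T:main}(ii), $\E\Psi(\tilde\xi+c\tilde\eta)=0$ for all real $c$. Differentiate at $c=0$. Since $\Psi$ is symmetric in its $k$ arguments,
\[
0=k\,\E[\partial_l\Psi(\tilde\xi)\tilde\eta_l]=k\,\E[\partial_l\Psi(\xi_j)\eta_{j,l}].
\]
Summing over $l$ shows that $\Psi'(\xi_j)\eta_j$ is conditionally centered. By \eqref{mom}, whether or not $\sigma$ is independent of $W$,
\begin{equation}\label{eta}
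\E\|\Psi'(\xi_j)\eta_j\|_{\HS}^2\le K\Delta_n^{2+\beta}.
\end{equation}
These terms therefore contribute at most $K\sqrt{T\Delta_n}$, and the second claim follows from \eqref{Rsum}. \qed

\subsection{Proof of Theorem \ref{T:CLT}}
Take $T=t$. Here $r=1$, so $q=u=\sqrt{\Delta_n}$. We first show that the sums of the last four terms in \eqref{exp} are $o_p(u)$.

\emph{Step 1: jumps.} For $\Phi'(\xi_j)\mu_j$ this follows from \eqref{mu}. In \eqref{R}, the first, second and fourth terms have total mean $O(\Delta_n^{2\beta})=o(u)$, by \eqref{mom} and \eqref{bb}. By \eqref{count}, the other two have total mean at most
\[
Ku\int_0^T\Big(\E\int\|\delta_s\|\ind_{\|\delta_s\|\le u}\,dF+\E[(u\lambda_s)^2]^{1/2}\Big)ds .
\]
Both $\int\|\delta_s\|\ind_{\|\delta_s\|\le u}dF$ and $u\lambda_s$ are at most $\int(\|\delta_s\|\wedge u)dF$. This quantity is bounded by $A$ and tends to zero with $u$. The display is therefore $o(u)$.

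\emph{Step 2: drift.} The processes $\alpha^u$ converge boundedly to $\alpha^0$. Put $\hat a_j=\int_{I_j}\cS_n\bar\alpha_j^0\,ds$, which is $\cF_{t_{j-1}}$-measurable. By \eqref{avg}, $\sum_j\E|a_j-\hat a_j|^2=o(\Delta_n)$. Since $\sum_j\E\|\Phi'(\xi_j)\|^2\le K$, replacing $a_j$ by $\hat a_j$ costs $o_p(u)$. As $\Phi$ is even, $\Phi'$ is odd. Hence the $\Phi'(\xi_j)\hat a_j$ are martingale differences with second moments $O(\Delta_n^3)$, and their sum is $o_p(u)$.

\emph{Step 3: volatility.} In case (a), use \eqref{eta} and Step 3 of the previous proof. In case (b), by \eqref{eta} it suffices to bound the sum of the $\cF_{t_{j-1}}$-conditional means of $\Psi'(\xi_j)\eta_j$. Write
\[
\sigma_s-\sigma_{t_{j-1}}=\int_{t_{j-1}}^s\bar{\tilde\sigma}_j\,dW+(\tilde Y_s-\tilde Y_{t_{j-1}})+\Big(\int_{t_{j-1}}^s\tilde\alpha_v\,dv+\int_{t_{j-1}}^s(\tilde\sigma-\bar{\tilde\sigma}_j)\,dW\Big),
\]
and split $\eta_j=\eta_j^1+\eta_j^2+\eta_j^3$ accordingly. Reversing the sign of the increments of $W$ on $I_j$ preserves $\eta_j^1$ and reverses the sign of $\Psi'(\xi_j)$. So the first part has conditional mean zero. The second part has conditional mean zero by Lemma \ref{L:orth}. By \eqref{avg}, $\sum_j\E|\eta_j^3|^2=o(\Delta_n)$, so the third part contributes $o_p(u)$ by the Cauchy--Schwarz inequality.

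\emph{Step 4: the leading terms.} The functions $\omega_n$ are uniformly bounded and tend to zero in $L^2(\PP\otimes ds)$. For $s\in I_j$,
\[
\E|\eta_j|^4+\E|\xi_j-\zeta_j|^4\le K\Delta_n\int_{I_j}\E[\omega_n(v)^4]\,dv,\qquad\|\Sigma_s^{\cS_n}-\Sigma_{t_{j-1}}\|_{\HS}\le K\omega_n(s).
\]
Put $Y_j=\Phi(\zeta_j)-h\Sigma_{t_{j-1}}$. We have $\|\Phi(x)-\Phi(y)\|_{\HS}\le K(|x|+|y|)|x-y|$, and the same bound for $V$. Hence
\[
n\sum_j\E\Big\|V(\xi_j+\eta_j)-\int_{I_j}\Sigma_s^{\cS_n}ds+\Psi(\xi_j)-Y_j\Big\|_{\HS}^2\to0 .
\]
The terms inside the norm are martingale differences, so it remains to treat $\sqrt n\sum_jY_j$.

We check the conditions of Lemma \ref{L:jacod}. Let $\mathfrak c(\sigma)$ be the covariance of $\Phi$ under $\cN(0,\sigma\sigma^*)^{\otimes k}$. By the local Lipschitz bound on $\Phi$, the map $\mathfrak c$ is Lipschitz in trace norm on bounded subsets of $L_{\HS}(U,H)$. The conditional covariances of the $\sqrt nY_j$ therefore satisfy
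\begin{equation}\label{cov}
\Delta_n\sum_j\mathfrak c(\sigma_{t_{j-1}})\longrightarrow\frac1k\int_0^t\mathfrak c(\sigma_s)\,ds\qquad\text{in trace norm, in }L^1(\PP).
\end{equation}
By Theorem \ref{T:main}(ii), $V$ and $\Psi$ are uncorrelated under every $\cN(0,Q)^{\otimes k}$, so the limit is $\mathfrak Q_t+\mathfrak R_t$. Also, $n^2\sum_j\E\|Y_j\|_{\HS}^4=O(\Delta_n)$.

Write a real square-integrable martingale as $\int\psi\,dW$ plus a martingale orthogonal to $W$. By Lemma \ref{L:orth}, the increment of the latter over $I_j$ is conditionally uncorrelated with $Y_j$. So is $\int_{I_j}\bar\psi_j\,dW$, because $Y_j$ is even in the increments of $W$. By \eqref{avg} and the Cauchy--Schwarz inequality, the contribution of $\psi-\bar\psi_j$ tends to zero.

Lemma \ref{L:jacod} now gives stable convergence of all finite-dimensional projections. By \eqref{cov}, the second moment of the component of $\sqrt n\sum_jY_j$ orthogonal to the first $d$ vectors of an orthonormal basis of $L_{\HS}(H)$ vanishes as $n\to\infty$ and then $d\to\infty$. This proves \eqref{clt}. The bound on $\tr\mathfrak R_t$ follows from Lemma \ref{L:kernel}(iii). \qed

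\subsection{Proof of Theorem \ref{T:eff}}
We use \eqref{exp} with $\eps=\eps_n$. Since $r<1$ and $\beta=1/2$, the bounds \eqref{Rsum} and \eqref{mu} show that the sums of $R_j$ and of $\Phi'(\xi_j)\mu_j$ are $o_p(\sqrt{\Delta_n})$. By Lemma \ref{L:kernel}(iii) and \eqref{mom},
\begin{gather*}
\E\Big\|\sum_j\Psi(\xi_j)\Big\|_{\HS}^2\le K\eps_n^{(k-1)/2}\Delta_n,\\
\sum_j\E\|\Psi'(\xi_j)(\eta_j+a_j)\|_{\HS}\le K\eps_n^{(k-5)/4}\sqrt{\Delta_n}.
\end{gather*}
Both terms are negligible for $k\ge6$. What remains of \eqref{exp} is $V(\xi_j+\eta_j)+V'(\xi_j)a_j$. It is treated by Steps 2 and 4 of the previous proof, with $V$ in place of $\Phi$. These steps use neither (a) nor (b), and they give the limit $\cN(0,\mathfrak Q_t)$. \qed

\section{Auxiliary Technical Results}\label{S:aux}
\begin{lemma}\label{L:kernel}
Let $\Psi=\Phi_\eps-V$. There is a constant $K$, depending only on $k$ and $\chi$, such that the following hold.
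\begin{itemize}
\item[(i)] $\tr\Phi_\eps(x)\le K\eps^{-1}\|x\|_{(2)}^2$.
\item[(ii)] The map $\Phi_\eps:H^k\to L_{\HS}(H)$ is even, symmetric in its arguments and Fr\'echet differentiable, with $\Phi_\eps'(0)=0$ and $\|\Phi_\eps'(x)-\Phi_\eps'(y)\|\le K\eps^{-2}|x-y|$.
\item[(iii)] For $Z\sim\cN(0,Q)^{\otimes k}$,
\[
\E\|\Psi(Z)\|_{\HS}^2\le K\eps^{(k-1)/2}(\tr Q)^2,\qquad\E\|\Psi'(Z)\|^2\le K\eps^{(k-5)/2}\tr Q .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) If a longest component has weight zero, then $\tr V_w\le(k-1)\|x\|_{(2)}^2$. Otherwise the definition of $w$ gives $\eps|x|^2\le(k-1)\|x\|_{(2)}^2$. Now apply Theorem \ref{T:main}(i) with $\kappa=1/24$.

(ii) For a signed permutation matrix $P$ we have $\Lambda(P^\top GP)=P^\top\Lambda(G)P$. With \eqref{equiv}, this gives $\Phi_\eps(xP)=\Phi_\eps(x)$.

Write $\Phi_\eps(x)=xB(G/\tr G)x^*$, where $B=D^{-1/2}\Lambda D^{-1/2}$. On positive semidefinite matrices of trace one, the derivatives of order $l\le2$ of $\Lambda$ are bounded by $K\eps^{-l}$. By \eqref{D} the same holds for $D$, and then for $B$, because $I/24\le D\le I$. The $l$-th derivative of $x\mapsto G/\tr G$ is bounded by $K|x|^{-l}$. Thus $\|\Phi_\eps'(x)\|\le K\eps^{-1}|x|$ and $\|\Phi_\eps''(x)\|\le K\eps^{-2}$ for $x\ne0$. Since $\Phi_\eps(x)=O(|x|^2)$, the claim follows.

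(iii) Let $E$ be the set of positive semidefinite matrices of trace one with $\max_iG_{ii}\ge1-2\eps$, and put $p=\eps^{(k-1)/2}$. Let $\tr G=1$, and let $\lambda_1$ be the largest eigenvalue of $G$, with unit eigenvector $v$. If a unit vector $e$ satisfies $e^\top Ge\ge1-2\eps$, then $\lambda_1\ge1/2$ and
\[
2\eps\ge\tr\big(G(I-ee^\top)\big)\ge\lambda_1(1-\langle e,v\rangle^2).
\]
So $e$ lies in the set $\{1-\langle e,v\rangle^2\le4\eps\}$, which has uniform measure at most $Kp$. Applying this to the columns of $O$ yields
\[
\int\ind_E(O^\top GO)\,dO\le Kp .
\]
Outside $E$ we have $\Lambda=I$ and $\Lambda'=0$. Hence $\|I-D\|+\eps\|D'\|\le Kp$ everywhere, and so $\|B-I\|+\eps\|B'\|\le K(p+\ind_E)$. Since $\Psi(x)=x(B-I)x^*$, we get
\[
\int\|\Psi(xO)\|_{\HS}^2\,dO\le Kp|x|^4,\qquad\int\|\Psi'(xO)\|^2\,dO\le K\eps^{-2}p|x|^2 .
\]
Insert $x=Z$ and use that $ZO$ has the law of $Z$.
\end{proof}

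\begin{lemma}\label{L:orth}
Let $\mathcal G_j$ be generated by $\cF_{t_{j-1}}$ and the increments of $W$ on $I_j$, so that $\xi_j$ and $\zeta_j$ are $\mathcal G_j$-measurable. If $Y$ is a Hilbert space-valued square-integrable martingale orthogonal to $W$, then $\E[Y_s-Y_{t_{j-1}}\mid\mathcal G_j]=0$ for $s\in I_j$. Under condition (b) of Theorem \ref{T:CLT}, also
\[
\E\Big[\int_{I_j}\cS_n(s)(\tilde Y_s-\tilde Y_{t_{j-1}})\,dW_s\;\Big|\;\mathcal G_j\Big]=0 .
\]
\end{lemma}

\begin{proof}
The variables $\ind_C\exp(\int_{I_j}g\,dW-\frac12\int_{I_j}\|g\|^2ds)$, with $C\in\cF_{t_{j-1}}$ and deterministic $g\in L^2(I_j;U)$, are total in $L^2(\mathcal G_j)$. Each equals $\ind_C$ plus a stochastic integral over $I_j$ with respect to $W$. Each is therefore orthogonal to every coordinate of $Y_s-Y_{t_{j-1}}$, which proves the first claim.

Under (b), $\tilde Y$ is mean square continuous because $\sigma$ is. The integral in the second claim is thus an $L^2$-limit of left-point Riemann sums, each involving finitely many coordinates of $W$. The increments of $W$ are $\mathcal G_j$-measurable, so each such sum has conditional mean zero by the first claim.
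\end{proof}

The last lemma is a special case of Jacod's stable limit theorem \cite[Theorem 2.2.15]{JP}.

\begin{lemma}\label{L:jacod}
Let $\upsilon_j^n$ be $\mathbb R^d$-valued martingale differences for $(\cF_{t_j})_j$, and let $C$ be a continuous adapted process. Suppose that for every $t$ and every real square-integrable martingale $Y$, in probability,
\begin{gather*}
\sum_{t_j\le t}\E[\upsilon_j^n(\upsilon_j^n)^\top\mid\cF_{t_{j-1}}]\to C_t,\qquad\sum_{t_j\le t}\E[\|\upsilon_j^n\|^4\mid\cF_{t_{j-1}}]\to0,\\
\sum_{t_j\le t}\E[\upsilon_j^n(Y_{t_j}-Y_{t_{j-1}})\mid\cF_{t_{j-1}}]\to0 .
\end{gather*}
Then $\sum_{t_j\le t}\upsilon_j^n$ converges stably in law to a variable that is $\cN(0,C_t)$ conditionally on $\cF$.
\end{lemma}

\end{document}
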